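# Linear-Size Value Functions for Budgeted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the exact tradeoff curve between expected spend and expected value in a budgeted Markov decision process (BMDP). Boutilier and Lu showed that this curve is piecewise linear and concave at every finite horizon $t$, and gave a bound exponential in $t$ on its number of *useful budget levels*.

Our first contribution makes the bound linear. If the unconstrained problem has one optimal policy, and no price on the budget makes more than two stationary deterministic policies optimal, there are at most $Kt+O(1)$ useful levels. Here $K$ counts the prices at which the infinite-horizon policy changes. The hypothesis holds for all transitions, costs and discount factors once the rewards avoid finitely many hyperplanes. For almost every model, $Kt+O(1)$ is the true count.

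Our second contribution determines how far this behavior extends. Neither part of the hypothesis can be relaxed by a single policy. With two resources, exponential growth occurs on an open set of three-state models. However, if spend and reward are discounted at different rates, as with undiscounted budgets, then $m$ resources generically give $O(t^m)$ levels, and this order is attained.

## 1 Introduction

Sequential decisions often draw on a limited resource. Constrained Markov decision processes (MDPs) model this by bounding expected consumption [1]. Frequently, though, the bound is itself a decision. An advertiser whose customers respond in a Markovian way [2] must choose how much to spend on each of them, and so needs to know what every possible budget would earn.

Boutilier and Lu [5] introduced budgeted MDPs for this purpose. Their main structural result is that the optimal $t$-stage value $V^t(i,b)$ at state $i$ is monotone, piecewise linear and concave in the budget $b$. They bound its number of useful budget levels by $O((|A|^d)^t)$, where $A$ is the action set and $d$ the maximum out-degree [5, Thm. 4, Prop. 5]. This number determines the cost of their dynamic program (DP) and of their method for dividing a budget among customers.

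We show that exponential growth in the horizon requires an exact coincidence in the data. In a *nondegenerate* BMDP, each Bellman backup after an explicit stage $t_0$ creates at most $K$ new slopes, counted over all states together. Hence there are at most
$$K(t-t_0)+n(d|A|)^{t_0}$$
useful levels, where $n$ is the number of states (Thm. 4). The leading constant is exact for almost every model (Thm. 5). For a fixed nondegenerate model, the exact DP therefore needs $O(t^2\log t)$ arithmetic operations.

Convergence of value iteration is not enough to prove this. Near a price at which two policies tie in the long run, the choice between them can vary from stage to stage, which leaves exponentially many candidate sequences. We show that the advantage of one policy over the other eventually becomes strictly monotone in the price, whatever choices are made at the other stages. The proof exchanges the order of two excursions from the state where the policies differ.

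We also treat other discounting conventions and several resources. The table gives the number of useful levels for generic rewards, with reward discount $\gamma$ and spend discount $\beta$.

| | $\beta=\gamma$ | $\beta\ne\gamma$ |
|---|---|---|
| One resource | at most $Kt+O(1)$, tight | $O(t)$, tight |
| $m\ge2$ resources | can be at least $2^{t-1}$, already for $m=2$ | $O(t^m)$, tight |

Sec. 2 reviews earlier work, and Sec. 3 defines the model and nondegeneracy. Sec. 4 develops the linear bound and its consequences. Sec. 5 treats the remaining entries of the table and shows that the hypothesis is sharp. Full proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Budgeted and Multi-objective MDPs

A BMDP value function is the Pareto curve of a two-objective MDP. With an infinite horizon and a common discount factor, linear programming shows that this curve has finitely many pieces [1]. Li *et al.* [11] compute such fronts exactly, as do Luo and Pappas [12] for average cost. Etessami *et al.* [6] construct fronts with $n^{\Omega(\log n)}$ vertices as the number of states grows. Mandow *et al.* [13] show exponential growth in the horizon for deterministic policies. Our question is the growth in the horizon for a fixed model and randomized policies, where we know of no earlier subexponential bound for generic stochastic models.

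Feinberg and Shwartz [8] study constrained MDPs with several discount factors. Their observation that the largest factor eventually dominates underlies our Thm. 7.

### 2.2 Turnpikes, Interchanges and Folding

Shapiro's turnpike theorem [17] says that, with enough stages to go, only infinite-horizon optimal actions are chosen. Lewis and Paul [10] study its uniformity in the discount factor. We use the same contraction estimate, but must also control the choice *between* tied actions. Our identity for that choice adapts a device from two-armed bandits, where exchanging two pulls expresses an advantage through its own positive and negative parts [7, 4]. In our setting the exchanged objects have random, unequal durations and can be cut short by the horizon.

Bellman operators can carry out complicated computations [3, 19]. Repeated folding by a tent map is a standard source of exponentially many linear pieces [18], and appears in the MDP lower bound of Kaul and Végh [9]. Our counterexamples realize such a fold robustly in one fixed three-state model.

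## 3 Budgeted MDPs and Prices

### 3.1 The Model

A BMDP has $n$ states, actions $A_i\subseteq A$ at state $i$, transition probabilities $p_{ij}^a$, rewards $r_i^a$, costs $c_i^a\ge0$ and terminal utilities $u_i$. Each action has at most $d$ successors. As in [5], the data do not depend on the stage, and every state has a *free* action of cost zero. Rewards are discounted by $\gamma\in(0,1)$ and spend by $\beta\in(0,1]$. The formulation in [5] takes $\beta=\gamma$, and its experiments take $\beta=1$.

A policy run for $t$ stages, visiting states $X_k$ and taking actions $a_k$, has value and spend
$$\mathbb E\Big[\sum_{k<t}\gamma^k r_{X_k}^{a_k}+\gamma^t u_{X_t}\Big]\qquad\text{and}\qquad \mathbb E\Big[\sum_{k<t}\beta^k c_{X_k}^{a_k}\Big].$$
Let $V^t(i,b)$ be the largest value from state $i$ among randomized, history-dependent policies with spend at most $b$. The attainable spend-value pairs are the convex hull of those of finitely many deterministic policies. So $\{(b,v):b\ge0,\ v\le V^t(i,b)\}$ is a polyhedron. Its vertices are the *useful budget levels*, and $N_t(i)$ denotes their number.

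Write $H=1/(1-\gamma)$, and fix $R>0$ with $R\ge\max\{\|u\|_\infty,H\|r\|_\infty\}$. We use $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### 3.2 Pricing the Budget

For a *price* $\lambda\ge0$, let $W_i^t(\lambda)=\max_b\{V^t(i,b)-\lambda b\}$. Backward induction gives $W^0_i=u_i$ and
$$Q_{ia}^t(\lambda)=r_i^a-\lambda c_i^a+\gamma\sum_jp_{ij}^aW_j^{t-1}(\lambda\beta/\gamma),\qquad W_i^t=\max_{a\in A_i}Q_{ia}^t.\tag{1}$$
The function $W_i^t$ is convex, nonincreasing and piecewise linear, with one piece for each useful level. Its kinks in $(0,\infty)$ are the positive slopes of $V^t(i,\cdot)$, called bang-per-buck ratios in [5]. Let $\Lambda_t$ be the set of these kinks over all states, so that $N_t(i)\le1+|\Lambda_t|$.

Because free actions exist, $|W_i^t|\le R$. One backup in Eq. 1 multiplies the largest number of pieces by at most $d|A|$, so
$$1+|\Lambda_t|\le n(d|A|)^t.\tag{2}$$

A *rule* selects one action at each state. It is *greedy* at stage $t$ and price $\lambda$ if it attains every maximum in Eq. 1. A *tie price of stage $t$* is a positive price with more than one greedy rule. A unique greedy rule remains greedy at nearby prices, so for $\beta=\gamma$,
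$$\Lambda_t\subseteq\Lambda_{t-1}\cup\{\text{tie prices of stage }t\}.\tag{3}$$

### 3.3 Nondegenerate Models

Let $W^*(\lambda)$ and $Q^*(\lambda)$ be the optimal values and Q-values of the infinite-horizon, $\gamma$-discounted MDP with rewards $r-\lambda c$. The *gap* of a state-action pair $(i,a)$ is $W_i^*(\lambda)-Q_{ia}^*(\lambda)\ge0$. A rule is *optimal* at $\lambda$ exactly when all of its gaps vanish [15].

The infinite-horizon value $W_i^\pi(\lambda)$ of a rule $\pi$ is affine with slope $-C_i^\pi$, where $C_i^\pi$ is its expected $\gamma$-discounted spend. Since $W^*=\max_\pi W^\pi$, the gaps are continuous and piecewise linear with finitely many pieces.

**Definition 1.** A BMDP is *nondegenerate* if one rule is optimal at price $0$ and at most two are optimal at any price. A price with two optimal rules is *critical*, and $K$ is the number of critical prices. A *margin* is a number $\delta\in(0,R]$ such that at most $n$ pairs have gap below $\delta$ at price $0$, and at most $n+1$ do at any price.

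Every nondegenerate model has a margin. Indeed, the $(n+2)$th smallest gap, if there is one, is a positive piecewise-linear function on $[0,\infty)$ with finitely many pieces, so it is bounded away from zero.

The definition involves neither the horizon nor the terminal utilities. It is also generic, including in the advertising model of [5], where reward is utility less cost.

**Proposition 1.** *Fix any transition model and any $\gamma$.*

*(a) For any costs, the BMDP is nondegenerate for all $r$ outside finitely many hyperplanes.*

*(b) Let $r=U-c$ with $U$ fixed, and designate one free action per state. The BMDP is nondegenerate for all positive costs of the other actions outside finitely many hyperplanes.*

## 4 Counting Useful Budget Levels

Throughout this section $\beta=\gamma$. By Eq. 3 it suffices to count tie prices. We first confine them to $K$ intervals, and then show that each interval holds one per stage.

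### 4.1 Isolating the Ties

At a late stage, a greedy action has a small gap. The first lemma describes the prices at which two such actions compete.

**Lemma 2.** *In a nondegenerate BMDP with margin $\delta$, $K$ is finite. The prices at which $n+1$ pairs have gap below $\delta/2$ form $K$ disjoint, bounded open intervals. For each such interval $J$:*

*(a) On the closure of $J$, the pairs with gap below $\delta$ are those of two fixed rules $\pi_0,\pi_1$. These rules differ at one state $z$, where they take actions that we label $0$ and $1$.*

*(b) The labels can be chosen so that $D=C_z^{\pi_1}-C_z^{\pi_0}>0$, and then $\lambda D\ge\delta/2$ on $J$.*

*(c) Action $0$ has gap $\delta/2$ at the left end of $J$, and action $1$ has gap $\delta/2$ at the right end.*

### 4.2 Exchanging Excursions

Inside $J$, the only decision left is which kind of excursion to start at each visit to $z$. Rule $\pi_1$ spends more in the long run, so one expects a higher price to favor action $0$. The difficulty is that the action also changes the stage of the next visit, and hence all later choices.

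The remedy is to compare two orders: an excursion of type $1$ followed by one of type $0$, and the reverse. Their total durations have the same law, so the continuation values cancel. What remains is a renewal equation for the advantage with *nonnegative* coefficients.

**Lemma 3.** *Let rules $\pi_0,\pi_1$ differ only at $z$, where they take actions $0,1$, and suppose $D=C_z^{\pi_1}-C_z^{\pi_0}\ge0$. Suppose one of the two rules is greedy at every stage $t>s$ and every price in an open interval $J$. Let $L$ be such that $Hc_i^a\le L$ for all pairs used by these rules, and all slopes of the functions $W_i^s$ on $J$ lie in $[-L,0]$. Then for $k\ge1$, the advantage $G_k=Q_{z1}^{s+k}-Q_{z0}^{s+k}$ satisfies*
$$G_k'(\lambda)\le-D/H^2+4Lk\gamma^k$$
*at all but finitely many $\lambda\in J$.*

### 4.3 The Linear Bound

Together the lemmas give our main result.

**Theorem 4.** *Consider a nondegenerate BMDP with margin $\delta$ and $K$ critical prices, and let*
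$$t_0=\big\lceil3H\ln(24H^4R/\delta)\big\rceil.$$
*Every stage $t\ge t_0$ has exactly $K$ tie prices, and for every state $i$,*
$$N_t(i)\le1+|\Lambda_t|\le K(t-t_0)+n(d|A|)^{t_0}.$$

The transitions may be sparse, periodic or absorbing. For fixed $\gamma$, $d$ and $|A|$, the additive term is at most $n$ times a power of $R/\delta$. Obs. 10 shows that some positive power is necessary.

The bound can be loose when a slope is lost or is created twice. Typically neither happens.

**Theorem 5.** *Suppose all transition probabilities are positive, every rule has a nonsingular transition matrix, and distinct actions at a state have distinct transition vectors. Then for all $\gamma$ outside a countable set, all $c$ and $u$, and almost every $r$,*
$$N_t(i)=Kt+O(1)\quad\text{for every state }i.$$

For $n\ge2$, almost every transition model meets these conditions.

Discounting can be dropped if customers always have some chance of leaving. The proof uses a reduction of Ross [16].

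**Corollary 6.** *Let $\beta=\gamma=1$, and suppose some state $o$ is entered with probability at least $p\in(0,1)$ after every action. Then $N_t(i)=O(t)$ for all $r$ outside finitely many hyperplanes.*

### 4.4 Computation and Budget Allocation

Each backup of the DP in [5] merges lists of segments and takes a convex hull. With collinear points removed, stage $k$ handles $O(k)$ points in $O(k\log k)$ operations. The optimal division of a global budget among users, $\max\{\sum_lV^t(i_l,b_l):\sum_lb_l\le B\}$, buys segments in decreasing order of slope [5, Sec. 5.2]. Its positive slopes as a function of $B$ therefore all lie in $\Lambda_t$. This gives:

**Corollary 7.** *For a fixed nondegenerate BMDP, the exact DP computes $V^1,\dots,V^t$ in $O(t^2\log t)$ arithmetic operations. The optimal allocation value, as a function of the global budget, has at most $Kt+O(1)$ pieces, uniformly in the number of users and their states.*

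## 5 Other Discount Rates and Several Resources

With $m$ resources, costs, budgets and prices lie in $\mathbb R_+^m$, and a free action uses no resource. Eq. 1 holds with $\lambda\cdot c_i^a$ in place of $\lambda c_i^a$. Useful levels are again the vertices of the polyhedron below $V^t(i,\cdot)$. They correspond to the full-dimensional linear pieces of $W_i^t$ on positive prices.

### 5.1 Unequal Discount Rates

When $\beta\ne\gamma$, the price in Eq. 1 drifts geometrically. Except during a bounded number of steps, each resource is either almost free or prohibitively expensive. For $B\subseteq\{1,\dots,m\}$, let $M_B$ be the infinite-horizon MDP with rewards $r$ that keeps only the actions using no resource in $B$.

**Theorem 8.** *Let $\beta\ne\gamma$, and suppose every $M_B$ has a unique optimal rule. Then $N_t(i)=O(t^m)$. The hypothesis holds for all $r$ outside finitely many hyperplanes, and some model satisfying it has $N_t(i)=(t+1)^m$.*

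In particular, a single undiscounted budget generically gives $O(t)$ levels.

### 5.2 Exponential Growth

Lemma 3 helps only if the tied rules differ in spend. If a tie persists along a segment of prices, the backups can fold that segment repeatedly. With one resource this requires a coincidence. With two, ties occur along lines of prices, and a perturbation only moves these lines.

**Theorem 9.** *For every $\beta=\gamma\in(0,1)$ there is a three-state BMDP of each of the following kinds, with a state $z$ such that $N_t(z)\ge2^{t-1}$ for all $t\ge1$.*

*(a) It has one resource, and exactly two optimal rules at every price.*

*(b) It has one resource, one optimal rule at price $0$, and at most three at any price.*

*(c) It has two resources, and the bound survives all sufficiently small changes to the transitions, rewards, terminal utilities, common discount factor and costs of non-free actions.*

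Parts (a) and (b) show that neither number in the definition of nondegeneracy can be increased. The same construction explains the additive term in Thm. 4.

**Observation 10.** *Fix $\gamma$ and let $\alpha=\ln2/\ln(12/\gamma)$. For arbitrarily small $\delta$, there is a nondegenerate three-state BMDP with margin $\delta$, $K=0$ and $R=\max\{12/\gamma,H\}$, in which $N_t(z)\ge\frac12(H\delta)^{-\alpha}$ for some $t$ and $z$.*

## 6 Concluding Remarks

For a nondegenerate BMDP with one resource, the exact value function grows at most linearly with the horizon. Under a common discount factor, the growth rate can be read from the infinite-horizon problem. Exponential growth does occur, but it requires either a degenerate model or a second resource.

Our bounds concern randomized policies and a fixed model. We do not claim that $K$ is polynomial in $n$, and the additive term in Thm. 4 is large when $\gamma$ is near one, so pruning remains useful at moderate horizons. It would be interesting to find conditions on customer behavior that make this term small, and to classify growth in degenerate models.

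## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[2] N. Archak, V. Mirrokni, and S. Muthukrishnan. Budget optimization for online campaigns with positive carryover effects. In *WINE*, 2012.

[3] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.

[4] D. A. Berry. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics*, 43(3):871–897, 1972.

[5] C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. In *UAI*, 2016. Numbering refers to the extended version of May 6, 2016.

[6] K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

[7] J. Fabius and W. R. van Zwet. Some remarks on the two-armed bandit. *Annals of Mathematical Statistics*, 41(6):1906–1916, 1970.

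[8] E. A. Feinberg and A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research*, 20(2):302–320, 1995.

[9] M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[10] M. E. Lewis and A. Paul. Uniform turnpike theorems for finite Markov decision processes. *Mathematics of Operations Research*, 44:1145–1160, 2019.

[11] Y. Li, P. Ju, and N. B. Shroff. How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557, 2024.

[12] J. Luo and N. Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196, 2026.

[13] L. Mandow, J. L. Pérez de la Cruz, and N. Pozas. Multi-objective dynamic programming with limited precision. arXiv:2009.08198, 2020.

[14] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

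[15] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[16] S. M. Ross. Non-discounted denumerable Markovian decision models. *Annals of Mathematical Statistics*, 39(2):412–423, 1968.

[17] J. F. Shapiro. Turnpike planning horizons for a Markovian decision model. *Management Science*, 14:292–300, 1968.

[18] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[19] A. Varonka and K. Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923, 2025.

## A Appendix: Proofs of Main Results

We write $p_i^a$ for the row vector $(p_{ij}^a)_j$.

### Proposition 1 (nondegeneracy is generic)

*Proof.* Let $E$ be a set of $n+k$ state-action pairs that includes every state. If all pairs of $E$ have gap zero under net rewards $\rho$, then some $w\in\mathbb R^n$ satisfies
$$\rho_i^a=w_i-\gamma p_i^aw\qquad\text{for all }(i,a)\in E.\tag{4}$$
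A degenerate model has such a set with $k=1$ at price $0$, or with $k=2$ at some price. There are finitely many sets $E$.

(a) Eq. 4 confines $\rho$ to a subspace $Z_E$ of codimension at least $k$. So degeneracy forces $r\in Z_E$ with $k=1$, or $r\in Z_E+\mathbb Rc$ with $k=2$. Each of these sets lies in a hyperplane.

(b) Here $\rho=U-y$, where $y=(1+\lambda)c$ is supported on the non-free pairs. Suppose $E$ contains $e$ free pairs. Their equations involve distinct rows of the invertible matrix $I-\gamma P$ of the free rule, so they confine $w$ to an affine space of dimension $n-e$. The other equations determine $n+k-e$ coordinates of $y$ from $w$. Thus $y$ lies in an affine space $Y_E$ of codimension at least $k$. Degeneracy forces $c\in Y_E$ with $k=1$, or $c\in\operatorname{span}Y_E$ with $k=2$. Each of these sets again lies in a hyperplane. $\square$

### Lemma 2 (isolating the ties)

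*Proof.* Let $E(\lambda)$ be the set of pairs with gap below $\delta$, and let $\Omega=\{\lambda\ge0:|E(\lambda)|=n+1\}$. By continuity, $E(\lambda')\supseteq E(\lambda)$ for $\lambda'$ near $\lambda$. Since $|E|\le n+1$ everywhere and $0\notin\Omega$, the set $\Omega$ is open, and $E$ is constant on each component $(\lambda_1,\lambda_2)$.

Fix a component. Every state has an action of gap zero, so $E$ has two actions $0,1$ at one state $z$, and one action, of gap zero, at each other state. This defines $\pi_0,\pi_1$. Label them so that $D\ge0$. At least one of them is optimal at each price in the component.

Let $\tau_a\in\{1,2,\dots,\infty\}$ be the first return time to $z$ under $\pi_a$, and let $\phi_a=\mathbb E\gamma^{\tau_a}\le\gamma$. The expected discounted net reward before this return is $(1-\phi_a)W_z^{\pi_a}$. As the actions taken away from $z$ are optimal,
$$Q_{za}^*=(1-\phi_a)W_z^{\pi_a}+\phi_aW_z^*.$$
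Put $x=W_z^{\pi_1}-W_z^{\pi_0}$, an affine function of slope $-D$. The gaps of actions $0$ and $1$ are then $(1-\phi_0)x^+$ and $(1-\phi_1)x^-$. The larger one is
$$g=(1-\phi_0)x^++(1-\phi_1)x^-,$$
which is convex and $D$-Lipschitz.

We have $g<\delta$ on the component and $g=\delta$ at each finite endpoint, since endpoints are not in $\Omega$. In particular $g(\lambda_1)=\delta$, so $g$ is not constant and $D>0$. Then $g$ grows without bound, so $\lambda_2$ is finite. Since $g$ equals $\delta$ at both ends, the unique zero of $x$ lies between them.

That zero is the only critical price in the component, and every critical price lies in $\Omega$. Each pair of rules yields at most one such zero, so $K$ is finite and $\Omega$ has $K$ components.

In each component take $J=\{g<\delta/2\}$. This gives (a) and (c). For $\lambda\in J$ we have $\lambda D\ge(\lambda-\lambda_1)D\ge g(\lambda_1)-g(\lambda)\ge\delta/2$, which gives (b). $\square$

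### Lemma 3 (exchanging excursions)

*Proof.* Let $X_0=z,X_1,\dots$ be the chain under $\pi_a$, with $\tau_a$ and $\phi_a$ as above. For $j,k\ge1$ put $f_j^a=\gamma^j\Pr(\tau_a=j)$, $v_k=W_z^{s+k}$, and
$$g_k^a=\mathbb E\Big[\sum_{0\le j<\min(\tau_a,k)}\gamma^j(r-\lambda c)_{X_j}^{\pi_a(X_j)}+\gamma^k\mathbf 1\{\tau_a\ge k\}W^s_{X_k}(\lambda)\Big].$$

*The identity.* On sequences indexed by $k\ge1$, define $(F_ax)_k=\sum_{j=1}^{k-1}f_j^ax_{k-j}$. These operators are convolutions, so $F_0F_1=F_1F_0$.

Away from $z$, the common action of the two rules is greedy at every stage $t>s$. Unrolling Eq. 1 until the first return to $z$ therefore gives, on $J$,
$$Q_{za}^{s+k}=g_k^a+(F_av)_k.$$
Since $v_k$ is the larger of these two Q-values,
$$(I-F_0)v=g^0+G^+,\qquad(I-F_1)v=g^1+G^-.$$
Apply $I-F_1$ to the first equation and $I-F_0$ to the second. The left sides then agree, so
$$G=h+F_1G^+-F_0G^-,\qquad\text{where }h=(I-F_0)g^1-(I-F_1)g^0.\tag{5}$$

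*Solving it locally.* Fix $k$. All but finitely many $\lambda\in J$ have a neighborhood on which every $W_i^s$ and every $G_l$ with $l\le k$ is affine, and each $G_l$ is either positive throughout or nonpositive throughout. Set $\sigma(l)=1$ in the first case and $\sigma(l)=0$ in the second. On this neighborhood Eq. 5 reads
$$G_j=h_j+\sum_{l=1}^{j-1}f_{j-l}^{\sigma(l)}G_l\qquad(j\le k).$$

Consider the increasing random walk that jumps from $l$ to $l+\tau_{\sigma(l)}$, with a fresh copy of the return time for each jump. Let $\theta_j\in[0,1]$ be the probability that this walk visits $k$ when started at $j$, so that $\theta_k=1$. Repeated substitution expresses $G_k$ as a sum over the paths of the walk:
$$G_k=\sum_{j=1}^k\gamma^{k-j}\theta_jh_j.\tag{6}$$
The coefficients are constant on the neighborhood.

*The slope of $h$.* The expected discounted spend of an excursion is $e_a=(1-\phi_a)C_z^{\pi_a}\in[0,L]$. Both $e_a$ and $-(g_j^a)'$ equal the expected discounted spend before time $\min(\tau_a,j)$, plus a term in $[0,L\gamma^j]$. Hence $|(g_j^a)'+e_a|\le L\gamma^j$. For $b\in\{0,1\}$ it follows that
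$$\big|(F_bg^a)_j'+\phi_be_a\big|\le\sum_{l<j}f_l^bL\gamma^{j-l}+\sum_{l\ge j}f_l^bL\le L\gamma^j.$$
Therefore $|h_j'+\eta|\le4L\gamma^j$, where
$$\eta=(1-\phi_0)e_1-(1-\phi_1)e_0=(1-\phi_0)(1-\phi_1)D\ge D/H^2.$$
Differentiate Eq. 6. Since $\eta\ge0$, $0\le\theta_j\le1$ and $\theta_k=1$, we obtain $G_k'\le-\eta+4Lk\gamma^k$. $\square$

### Theorem 4 (the linear bound)

*Proof.* At every price, $\|W^0-W^*\|_\infty\le2R$. Contraction gives $|Q_{ia}^t-Q_{ia}^*|\le2R\gamma^t$, so an action that is greedy at stage $t$ has gap at most $4R\gamma^t$.

Let $s=\lceil H\ln(8R/\delta)\rceil$. As $\gamma\le e^{-1/H}$, this gap is below $\delta/2$ for all $t>s$. Every tie price of such a stage therefore lies in one of the $K$ intervals of Lemma 2. Fix one of them, $J$. Only $\pi_0$ and $\pi_1$ can be greedy on its closure, so the tie prices of stage $s+k$ in $J$ are the zeros of $G_k$. By Lemma 2(c), $G_k$ is positive at the left end of $J$ and negative at the right end.

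We claim that Lemma 3 applies with $L=6HRD/\delta$. On $J$ we have $1/\lambda\le2D/\delta$. A pair used by either rule has gap below $\delta\le R$, so
$$\lambda c_i^a\le r_i^a+\gamma p_i^aW^*-W_i^*+\delta\le3R,$$
and hence $Hc_i^a\le L$. Each $W_i^s$ is convex and nonincreasing on $[0,\infty)$ with values in $[-R,R]$. Its slopes at $\lambda$ thus lie in $[-2R/\lambda,0]\subseteq[-L,0]$. This proves the claim.

Lemma 3 and the inequality $k\gamma^k\le ke^{-k/H}<He^{-k/(2H)}$ now give
$$G_k'<-\frac D{H^2}\Big(1-\frac{24H^4R}{\delta}\,e^{-k/(2H)}\Big)$$
at all but finitely many points of $J$. So $G_k$ is strictly decreasing on $J$ once $k\ge2H\ln(24H^4R/\delta)$, and then has exactly one zero there. Since $s\le H\ln(24R/\delta)$, this applies to $k=t-s$ for every $t\ge t_0$.

Each such stage therefore has exactly $K$ tie prices. Eq. 3 gives $|\Lambda_t|\le|\Lambda_{t_0}|+K(t-t_0)$, and Eq. 2 completes the proof. $\square$

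### Theorem 5 (the leading constant is exact)

*Proof.* By Prop. 1 we may assume nondegeneracy, so only the lower bound remains.

*Kinks persist.* Let $\lambda\in\Lambda_{t-1}$. All transition probabilities are positive and all $W_j^{t-1}$ are convex, so every $Q_{ia}^t$ has a kink at $\lambda$. The convex function $W_i^t$ touches one of these from above at $\lambda$, so it has a kink there too. Thus $\Lambda_{t-1}\subseteq\Lambda_t$ and $N_t(i)\ge1+|\Lambda_{t-1}|$.

*Ties are kinks.* At a tie price of stage $t\ge t_0$, the function $W_z^t$ equals $Q_{z1}^t$ on the left and $Q_{z0}^t$ on the right. The advantage is piecewise linear and strictly decreasing, so the left slope of $Q_{z1}^t$ is less than the left slope of $Q_{z0}^t$. The latter is at most the right slope of $Q_{z0}^t$. So the tie price lies in $\Lambda_t$.

*Ties do not repeat.* It now suffices to show that, generically, stages $t>s\ge t_0$ share no tie price. Suppose they share $\lambda$. By Lemma 2, both ties involve the same state $z$ and actions $0,1$. Choose rules $\mu_1,\dots,\mu_{t-1}$ that are greedy at $\lambda$ at stages $1,\dots,t-1$, with transition matrices $P_1,\dots,P_{t-1}$.

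Put $q=p_z^1-p_z^0$ and $q_j=qP_{j-1}\cdots P_1$. These vectors are nonzero by hypothesis. For a reward vector $\rho$, write $\rho^\mu=(\rho_i^{\mu(i)})_i$ and define the linear form
$$\ell_j(\rho)=\rho_z^1-\rho_z^0+\sum_{k=1}^{j-1}\gamma^{j-k}\,qP_{j-1}\cdots P_{k+1}\,\rho^{\mu_k}.$$
The two ties say that
$$\ell_j(r-\lambda c)+\gamma^jq_ju=0\qquad(j=s,t).\tag{7}$$

We test $\ell_s$ and $\ell_t$ on two vectors. If $e$ is the indicator of the pair $(z,1)$, then $\ell_j(e)$ is a polynomial in $\gamma$ with constant term $1$. Next choose $\psi\in\mathbb R^n$ with $q_s\psi=1$, and take the shaping reward [14] $\hat\rho_i^a=\psi_i-\gamma p_i^a\psi$. The sum telescopes to $\ell_j(\hat\rho)=-\gamma^jq_j\psi$. Hence
$$\ell_s(e)\ell_t(\hat\rho)-\ell_t(e)\ell_s(\hat\rho)$$
is a polynomial in $\gamma$ whose lowest term is $\gamma^s$.

Except for finitely many $\gamma$, the two forms are thus linearly independent. Eq. 7 then puts $r-\lambda c$ in a fixed affine space of codimension two, and hence $r$ in a fixed hyperplane. There are countably many choices of $s$, $t$, $z$, actions and rules. So we exclude countably many $\gamma$ and, for each remaining $\gamma$ and each $c$ and $u$, a null set of rewards. $\square$

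### Corollary 6 (no discounting)

*Proof.* Consider the BMDP with the same $r,c,u$, with common discount factor $1-p$, and with transitions $\tilde p_{ij}^a=(p_{ij}^a-p\mathbf 1\{j=o\})/(1-p)$. For any vector $x$ we have $p_i^ax=(1-p)\tilde p_i^ax+px_o$. By induction, the stage-$t$ Q-values of the two models differ by a quantity that depends only on $t$ and $\lambda$. The models therefore have the same tie prices. Apply Prop. 1 and Thm. 4 to the discounted model, and Eq. 3, which also holds for $\gamma=1$, to the original. $\square$

### Theorem 8 (unequal discount rates)

*Proof.* We may assume that some cost is positive. Let $c_{\min}$ be the smallest positive cost entry, and let $c_{\max}=\max_{i,a}\|c_i^a\|_1$. Let $\varepsilon>0$ be a lower bound on the nonzero gaps in all the $M_B$. Choose an integer $s\ge1$ and numbers $0<\lambda_-<\lambda_+$ with
$$\lambda_+c_{\min}>2R,\qquad2R\gamma^s+H\lambda_-c_{\max}<\varepsilon/2.$$

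Fix $t$ and a positive price vector $\lambda$. At step $j=0,\dots,t-1$ from the start, the price is $(\beta/\gamma)^j\lambda$. Call a coordinate *low* if it is below $\lambda_-$, *high* if it is above $\lambda_+$, and *middle* otherwise. Call step $j$ *quiet* if $j+s\le t$ and each coordinate is either low throughout steps $j,\dots,j+s-1$ or high throughout them.

Let $B$ be the set of high coordinates at a quiet step $j$. During these $s$ steps, an action using a resource in $B$ has Q-value below $-R$, so it is not greedy. Every other action is charged at most $\lambda_-c_{\max}$. The $s$ backups are thus backups of $M_B$ with rewards changed by at most $\lambda_-c_{\max}$, applied to a vector of norm at most $R$. So the Q-values of the remaining actions at step $j$ differ from the optimal Q-values of $M_B$ by less than $\varepsilon/2$. The greedy rule at step $j$ must be the optimal rule of $M_B$.

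Each coordinate is monotone in $j$, and is middle for at most $w=1+\ln(\lambda_+/\lambda_-)/|\ln(\beta/\gamma)|$ steps. Hence at most $s+m(w+s)$ steps are not quiet.

As one coordinate of $\lambda$ increases, its pattern of low, middle and high steps changes at most $2t$ times. The $m$ patterns determine the quiet steps and their rules. Over all positive prices, there are therefore at most
$$(2t+1)^m|A|^{n(s+m(w+s))}$$
greedy sequences of rules. Every useful level is the unique maximizer of $v-\lambda\cdot b$ for some positive $\lambda$, so it is the spend-value pair of one of these sequences. This proves $N_t(i)=O(t^m)$.

Genericity follows from the case $k=1$ of Eq. 4, applied to each $M_B$.

For tightness, take one state with $u=0$, and one action for each $a\subseteq\{1,\dots,m\}$. Action $a$ earns $|a|$ and uses one unit of each resource in $a$. The unique optimal action of $M_B$ is the complement of $B$. Moreover $W^t(\lambda)=\sum_{k\le m}\sum_{j<t}(\gamma^j-\beta^j\lambda_k)^+$ has $(t+1)^m$ pieces. $\square$

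### Theorem 9 (exponential growth)

*Proof.* The states are $z,w,o$. States $w$ and $o$ have one action each, and $z$ has actions $-,+,\ast$. In the order $(z,w,o)$, the transition vectors are
$$p_o=\tfrac{(4,4,4)}{12},\quad p_w=\tfrac{(4,5,3)}{12},\quad p_z^-=\tfrac{(1,3,8)}{12},\quad p_z^+=\tfrac{(7,3,2)}{12},\quad p_z^\ast=\tfrac{(4,7,1)}{12}.$$
Let $\kappa=\gamma/12$ and $u=(0,1/\kappa,0)$. Consider value iteration from $x^0=u$ in which action $\ast$ has net reward $\nu\in[-3.8,-2.2]$ and all other net rewards are zero.

**Claim.** *For every $t$ and all $\sigma_2,\dots,\sigma_t\in\{+,-\}$, some such $\nu$ makes $\ast$ the unique greedy action at stage $1$, and $\sigma_k$ the unique greedy action at each stage $k=2,\dots,t$. The same holds for all transitions, $\gamma$ and $x^0$ in a neighborhood that does not depend on $t$.*

Put $\xi=x_z-x_o$ and $\omega=x_w-x_o$. A backup replaces $\omega$ by $\kappa\omega$. It replaces $\xi$ by the largest of
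$$\kappa(-3\xi-\omega),\qquad\kappa(3\xi-\omega),\qquad\nu+3\kappa\omega,\tag{8}$$
which belong to the actions $-,+,\ast$. At stage $1$ these are $-1,-1,\nu+3$. So $\ast$ wins, $\omega_1=1$, and the ratio $y_1=\xi_1/\omega_1$ ranges over $[-0.8,0.8]$.

Now suppose $0<\omega\le2$ and $y=\xi/\omega\in[-0.6,0.6]$. The third term in Eq. 8 is at most $-1.7$, while the larger of the other two is at least $-1/6$. So $\ast$ loses, $\omega$ is multiplied by a factor in $(0,1)$, and the new ratio is $T(y)=3|y|-1$. On $Y_\pm=\pm[0.1,0.6]$, action $\pm$ wins strictly. Since $T(\pm0.1)=-0.7$ and $T(\pm0.6)=0.8$, continuity gives
$$T(Y_\pm)\supseteq[-0.6,0.6]\supseteq Y_+\cup Y_-.$$
Choose $y_{t-1}\in Y_{\sigma_t}$, then successive preimages $y_{k-1}\in Y_{\sigma_k}$ down to $y_1$, and finally the $\nu$ that produces $y_1$.

Under a perturbation, the rows still sum to one. The linear forms above therefore remain linear forms in $(\xi,\omega)$, with nearby coefficients. When $\ast$ loses, the update is positively homogeneous, so the new ratio is still a continuous function of $y$ alone, uniformly close to $T$. The argument used finitely many strict inequalities with slack independent of $t$. These survive, and $y_1$ still covers $[-0.6,0.6]$. This proves the claim.

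Suppose each $\nu$ in the claim arises from a positive price. The policy for a given word $\sigma_2\cdots\sigma_t$ is then greedy on an open set of prices, so it defines a piece of $W_z^t$. At those prices the policy of any other word is strictly worse, because it visits $z$ with positive probability at a stage where its action is not greedy. The $2^{t-1}$ pieces are thus distinct. It remains to choose rewards and costs. Those not mentioned are zero.

(a) Let $r_z^\ast=-1$ and $c_z^\ast=1$, so that $\nu=-1-\lambda$. At every price $W^*=0$, and the optimal rules are $+$ and $-$.

(b) Let $r_z^\ast=1$ and $c_z^\ast=1$, so that $\nu=1-\lambda$. There are only three rules. At price $0$, the infinite-horizon value of rule $\ast$ has $(\xi,\omega)=(1,0)$. By Eq. 8 it is the only optimal rule.

(c) Give $\ast$ reward $-1$ and cost $(1,0)$, and give $+$ reward $1$ and cost $(0,1)$. In a nearby model, let $\bar W$ be the infinite-horizon value of the free rule $-$. It is close to zero and independent of the price. For each $\nu$, solve
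$$r_z^+-\lambda\cdot c_z^++\gamma p_z^+\bar W-\bar W_z=0,\qquad r_z^\ast-\lambda\cdot c_z^\ast+\gamma p_z^\ast\bar W-\bar W_z=\nu.$$
The unperturbed system is nonsingular, with solution $\lambda=(-1-\nu,1)$. So the perturbed solution exists and is positive for all $\nu\in[-3.8,-2.2]$. At this price, $x^k=W^k(\lambda)-\bar W$ follows the iteration of the claim from $x^0=u-\bar W$. $\square$

### Observation 10 (the additive term)

*Proof.* Take the model of Thm. 9(a) and fix $t$. At the prices supplied by the claim, the greedy action wins by at least $0.2$ at stage $1$, and by at least $0.6\kappa^{k-1}$ at stage $k\ge2$. For $k\le t$ these amounts exceed $2\kappa^t$.

Raise $r_z^+$ to $\delta=\kappa^t/H$. Each Q-value changes by at most $\kappa^t$, so we still have $N_t(z)\ge2^{t-1}=\frac12(H\delta)^{-\alpha}$.

The infinite-horizon value of rule $+$ now has $\omega=0$ and $\xi=\delta/(1-3\kappa)$. Relative to this value, action $-$ loses $(1+3\kappa)\xi\ge\delta$, and action $\ast$ loses at least $1$, at every price. Hence $+$ is always the only optimal rule, $K=0$, and $\delta$ is a margin. $\square$
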